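\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{The Exact Disturbance Gain Exponent of Sparse Packetized Predictive Control with Designed Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, on the exponential scale, how much disturbance rejection is lost when control packets are sparse. The plant is linear, unstable and reachable, it has one input, and its eigenvalues on or outside the unit circle are simple. Disturbances are bounded, and at most $N-1$ consecutive packets are dropped. Each packet is a combination, with real coefficients, of at most $s$ waveforms from a dictionary that is designed in advance and may vary with time. We prove that the least achievable ultimate bound grows like $e^{(E_s+o(1))N}$, where $E_s$ is the value of an explicit linear program in the logarithms of the unstable eigenvalue moduli. No nonlinear controller and no dictionary of subexponential size gives a smaller exponent. Every larger exponent is achieved without acknowledgments by a dictionary whose size does not depend on $N$. We evaluate $E_s$ in closed form in several cases, and we show that packets that are sparse in time can be exponentially worse than the optimum. The two bounds are matched through the Kerov--Kirillov--Reshetikhin bijection.
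\end{abstract}

\section{Introduction}
A networked control system has to keep working while its actuator receives nothing. Packetized predictive control (PPC) prepares for such periods by sending $N$ tentative inputs in every packet. The actuator stores the latest packet and plays it out until another one arrives. When bursts of losses are shorter than $N$, this gives stability in the presence of disturbances \cite{qn11}.

Long packets are expensive, and several ways of compressing them have been studied. Vector quantization with designed dictionaries is used in \cite{peters}, and bandwidth reduction for packetized model predictive control is treated in \cite{mingoia}. Sparse PPC \cite{nq11,nqo14} generates packets with few nonzero entries through $\ell^1$-$\ell^2$ or $\ell^2$-constrained $\ell^0$ optimization. For sparsity in control more generally, see the survey \cite{survey}.

The closest work to ours is that of Barforooshan, Nagahara and {\O}stergaard \cite{bno21}, who extend sparse PPC to disturbed plants; see also \cite{bon22}. They bound the ultimate size of the state in terms of the disturbance magnitude, and they point to a trade-off between performance and sparsity. Their bounds do not involve the number of nonzero entries, and they are not accompanied by lower bounds. It therefore remains to find out what a packet with $s$ coefficients can achieve, and whether single input samples are the right waveforms to combine.

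Related limits are known for other resources. The sum $S$ of the logarithms of the unstable eigenvalue moduli is the least data rate for stabilization \cite{ne04}. For parallel noisy channels, stabilizability is governed by a majorization condition \cite{cwq}. Controllability Gramians have been optimized over sparse schedules \cite{soj} and over actuators of given rank \cite{tz}. To the best of our knowledge, none of these results determines the worst-case gain of sparse packets under dropouts.

In this paper, we find the exponential growth rate of that gain as $N\to\infty$, for a fixed plant and a fixed $s$. We use the plant, channel and buffer of \cite{bno21}. We assume that the plant is unstable and that its eigenvalues of modulus at least one are simple. Packets may be $s$-sparse in any time-varying dictionary of subexponential size. The first contribution is a linear program whose value $E_s$ is the exact exponent. It equals $S$ for $s=1$ and the logarithm of the spectral radius for large $s$. The second is a design that approaches this exponent under every admissible dropout pattern, with a number of index bits that does not grow with $N$ (Theorem~\ref{th:ach}). The third is the matching converse, which holds for all nonlinear controllers, even when the arrivals are periodic (Theorem~\ref{th:conv}). Thus, uncertainty about the dropouts costs nothing in the exponent. The choice of waveforms does matter. There are plants with any number $m\ge3$ of unstable modes for which two designed waveforms per packet give the exponent of unrestricted packets, whereas sparsity in time needs $m$ entries (Remark~\ref{rem:time}).

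We use one substantial external result: the Kerov--Kirillov--Reshetikhin (KKR) bijection \cite{kkr,kr}, together with its energy identity \cite{ksy,sak}. It is stated as Fact~\ref{fact}. The description of that energy by an optimization over paths is essentially due to \cite{lps}, and we rederive the inequality that we need. Expanding products of bidiagonal matrices over lattice paths is a standard technique; see, e.g., \cite{ny}.

Section~II fixes the notation and Section~III formulates the problem. Section~IV introduces and evaluates the exponent. Sections~V and~VI prove achievability and the converse, respectively. Section~VII gives an example, and Section~VIII concludes.

\section{Notation}
The symbols $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ denote the usual vector norms and the matrix norms they induce, and $\norm{U}_0$ counts the nonzero entries of $U$. The standard basis vectors are $e_1,e_2,\dots$, and $y_+\triangleq\max\{y,0\}$. The matrix of $q\times q$ minors of $\Theta$ is $\wedge^q\Theta$. Its spectral norm is the product of the $q$ largest singular values of $\Theta$. The letter $C$ denotes positive constants, which may change from line to line. They never depend on $N$, on time, on the initial state, or on the disturbance and dropout sequences.

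\section{Sparse PPC with a Dictionary}
Consider the plant
\begin{equation}\label{plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k\ge0,
\end{equation}
where $x(k)\in\R^n$, $u(k)\in\R$, and $(A,B)$ is reachable. The disturbance is any sequence with $\norm{w(k)}_2\le W$, where $W>0$ is fixed. At each time $k$ the controller sends a packet $U(k)\in\R^N$, which either arrives at once or is lost. An arriving packet overwrites the buffer. Its entries are then applied at times $k,k+1,\dots$ until the next arrival.

\begin{assumption}\label{as1}
The packet $U(0)$ arrives, and no $N$ consecutive packets are lost. The dropouts are otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{as2}
The spectral radius of $A$ exceeds one, and all eigenvalues of modulus at least one are simple.
\end{assumption}

Both assumptions hold throughout. List these eigenvalues as $\lambda_1,\dots,\lambda_m$ in order of nonincreasing modulus, with conjugate pairs adjacent, and put
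\[
a_i\triangleq\ln|\lambda_i|,\qquad a\triangleq(a_1,\dots,a_m),\qquad S\triangleq\textstyle\sum_i a_i .
\]
Equal moduli are allowed. The real Jordan form gives a surjection $\Pi:\R^n\to\R^m$ with $\Pi A=\Lambda\Omega\Pi$. Here $\Lambda=\diag(e^{a_i})$, and $\Omega$ is block diagonal, consists of signs and plane rotations, and commutes with $\Lambda$. The vector $z(k)\triangleq\Omega^{-k}\Pi x(k)$ obeys
\begin{equation}\label{zdyn}
z(k+1)=\Lambda z(k)+\Omega^{-k-1}\Pi\big(Bu(k)+w(k)\big).
\end{equation}
The other $n-m$ Jordan coordinates form an asymptotically stable system driven by $u$ and $w$.

\begin{definition}
A \emph{dictionary of size $D$} is a sequence of sets $\mathcal D(k)\subset\R^N$, fixed in advance, each with at most $D$ elements, called \emph{atoms}. A controller is \emph{$s$-sparse} if $U(k)$ is always a linear combination of at most $s$ atoms of $\mathcal D(k)$. It is \emph{memoryless} if $U(k)$ is a function of $k$ and $x(k)$. It is \emph{informed} if $U(k)$ may also depend on all earlier states and on which earlier packets arrived.
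\end{definition}

A packet is thus described by $s$ real numbers and $s\lceil\log_2D\rceil$ bits. Sparsity in time, as in \cite{nqo14,bno21}, corresponds to the standard basis, for which $D=N$. Some restriction on $D$ is necessary, since every packet is $1$-sparse in an unlimited dictionary.

\begin{definition}
The \emph{gain} of a controller is
\[
\Psi\triangleq W^{-1}\sup\,\limsup_{k\to\infty}\norm{x(k)}_2,
\]
where the supremum is over initial states, disturbances and dropouts. The infimum of $\Psi$ over dictionaries of size $D$ and memoryless $s$-sparse controllers is $\Psi^*(N,s,D)$.
\end{definition}

A finite gain means practical stability. The next lemma allows us to design as if acknowledgments were available.

\begin{lemma}\label{lem:ack}
Suppose that an informed $s$-sparse controller guarantees
\begin{equation}\label{iss}
\norm{x(k)}_2\le b\,\theta^k\norm{x(0)}_2+\Psi W,\qquad k\ge0,
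\end{equation}
for some $b>0$ and $\theta\in(0,1)$. Then a memoryless $s$-sparse controller with the same dictionary has gain at most $\Psi$.
\end{lemma}
\begin{proof}
Given $(k,x)$, consider the admissible runs of the informed loop that reach $x$ at time $k$. Let $\mu_k(x)$ be the infimum of their initial norms. Select one whose initial norm is at most $\mu_k(x)+2^{-k}$, and send the packet that the informed controller sends at its end. If there is no such run, send zero.

Let $k<k'$ be successive arrivals in the new loop, with $\mu_k(x(k))$ finite. Since the buffer is overwritten at time $k$, the trajectory on $[k,k']$ is an admissible continuation of the selected run. Hence it obeys (\ref{iss}) with $\mu_k(x(k))+2^{-k}$ in place of $\norm{x(0)}_2$, and $\mu_{k'}(x(k'))\le\mu_k(x(k))+2^{-k}$. By induction, all these numbers are at most $\norm{x(0)}_2+2$.
\end{proof}

\section{The Sparsity Exponent}
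In this section, $a$ is any nonincreasing list of $m$ nonnegative numbers with sum $S$. An \emph{allocation} is a nonnegative $m\times s$ matrix $X$ whose $i$-th row sums to $a_i$. We extend it periodically by $X_{l,c+s}=X_{l,c}$. The columns $ps+1,\dots,ps+s$ form \emph{period} $p$. A \emph{path from row $i$ with $j\ge0$ periods} is a sequence $i=l_0,l_1,\dots,l_{js}$ in $\{1,\dots,m\}$ of one of the following two kinds.
\begin{itemize}
\item A \emph{descending} path has $l_c\ge l_{c-1}$. In column $c$ it collects all entries $X_{l,c}$ with $l_{c-1}\le l\le l_c$.
\item An \emph{ascending} path has $l_c\in\{l_{c-1},l_{c-1}-1\}$. In column $c$ it collects $X_{l_c,c}$ if it stays in its row, and nothing if it moves up.
\end{itemize}
The \emph{weight} $\omega$ of a path is the sum of the entries it collects. With maxima taken over all $j$ and all paths from row $i$, define
\[
\alpha_i\triangleq\max_{\text{descending}}(\omega-ja_i),\qquad
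\beta_i\triangleq\max_{\text{ascending}}(ja_i-\omega).
\]

\begin{definition}
The \emph{sparsity exponent} is
\begin{equation}\label{LP}
E_s(a)\triangleq\min_X\val(X),\quad \val(X)\triangleq\max_{i}\,(a_i+\alpha_i+\beta_i),
\end{equation}
where $X$ ranges over all allocations.
\end{definition}

A period spent entirely in row $l$ contributes $-|a_l-a_i|$ to either objective and can be deleted. It is therefore enough to take $j<m$. So $\alpha_i$ and $\beta_i$ are longest-path values in acyclic graphs whose edge lengths are affine in $X$. With one potential variable per vertex, (\ref{LP}) becomes a linear program of size polynomial in $m$ and $s$. Appending zeros to $a$ does not change $E_s$, because a descending path gains nothing by entering a zero row, and $\alpha_i=\beta_i=0$ in such a row.

For a finite list $\nu$ of positive numbers, called \emph{parts}, let $Q_\nu(t)\triangleq\sum_j\min\{t,\nu_j\}$. These are exactly the bounded, concave, piecewise linear functions on $[0,\infty)$ that vanish at $0$ and have integer slopes.

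\begin{definition}
An \emph{$s$-configuration} for $a$ is a sequence $Q_0,\dots,Q_s$ of such functions with $Q_0(t)=\sum_i\min\{t,a_i\}$, $Q_s=0$, and
\begin{equation}\label{vac}
Q_{q-1}+Q_{q+1}\ge2Q_q,\qquad 0<q<s .
\end{equation}
Its \emph{height} is $\sup_{t\ge0}\big(Q_0(t)-Q_1(t)\big)$.
\end{definition}

\begin{fact}[\cite{kkr,kr,ksy,sak}]\label{fact}
Let $s\ge2$, let the $a_i$ be positive integers, and let an $s$-configuration for $a$ have integer parts. Then there is an allocation $X$ with $X_{1,s}=a_1$ and the following property. Given a positive integer $t$, put $\xi^0_c=t$ if $s$ divides $c$, and $\xi^0_c=0$ otherwise. For $l=1,\dots,m$, define the $s$-periodic sequences
\begin{align*}
f_l(c)&=\min_{c<c'\le c+s}\Big\{\sum_{c<r<c'}X_{l,r}+\sum_{c'<r\le c+s}\xi^{l-1}_r\Big\},\\
\xi^l_c&=\xi^{l-1}_c+f_l(c-1)-f_l(c).
\end{align*}
Then $\sum_{l=1}^m f_l(0)=Q_1(t)$.
\end{fact}

In the terminology of \cite{ksy}, condition (\ref{vac}) says that the vacancy numbers are nonnegative. The KKR bijection maps the configuration with zero riggings to a highest element $p_1\otimes\dots\otimes p_m$, whose first factor contains only the letter $1$. The entry $X_{l,c}$ counts the letters $s+1-c$ in $p_l$. The recursion is \cite[(2.12)--(2.14), (3.1)]{ksy}, and $\sum_lf_l(0)$ is the energy \cite[(3.2)]{ksy}. For its value, see \cite[Prop.~6.15]{ksy} or \cite[Thm.~3.6]{lps}.

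\begin{lemma}\label{lem:kkr}
Let $s\ge2$. If $a$ has an $s$-configuration of height at most $g$, then $E_s(a)\le g$.
\end{lemma}
\begin{proof}
We may assume that all $a_i$ are positive. Fix the number of parts of each $Q_q$ and the weak ordering of all parts, including the $a_i$. Both (\ref{vac}) and $Q_0-Q_1\le g$ need only be checked when $t$ is a part. They then form a finite linear system with integer coefficients in the parts and $g$, and rational solutions are dense among its solutions. By homogeneity, and by passing to a limit of allocations, it suffices to treat integer parts. Take $X$ from Fact~\ref{fact}, fix $i$, and let $t=a_i$.

Let $G_l$ and $\Xi_l$ be the functions on $\mathbb Z$ that vanish at $0$ and satisfy $G_l(c)-G_l(c-1)=X_{l,c}$ and $\Xi_l(c)-\Xi_l(c-1)=\xi^l_c$. Then $\Xi_l(c+s)=\Xi_l(c)+t$ and $\Xi_l(c)=\Xi_{l-1}(c)+f_l(0)-f_l(c)$. For $c<c'\le c+s$, the definition of $f_l(c)$ gives
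\begin{equation}\label{step}
\Xi_l(c)\ge f_l(0)-t+\Xi_{l-1}(c')+G_l(c)-G_l(c'-1).
\end{equation}
For integers $c_0,\dots,c_m$, with $c_0$ and $c_m$ divisible by $s$, put
\[
V\triangleq\frac{t(c_0-c_m)}{s}+\sum_{l=1}^m\big[G_l(c_l)-G_l(c_{l-1}-1)\big].
\]
Summing (\ref{step}) with $(c,c')=(c_l,c_{l-1})$ yields
\begin{equation}\label{Vb}
V\le mt-Q_1(t)\quad\text{if } 1\le c_{l-1}-c_l\le s\text{ for all }l.
\end{equation}

Now take a descending path from row $i$, with $j$ periods and weight $\omega$. We may assume that $j\ge1$ and that the path ends in row $m$, since this can be arranged without decreasing $\omega-jt$. For $i\le l<m$, let $c_l$ be the column in which it passes from row $l$ to row $l+1$, and let $c_m=js$.

Take also an ascending path from row $i$, with $j'$ periods and weight $\omega'$. Continue it by moving up until it is in row $1$. Then let it stay there through column $c_0-1$, where $c_0\ge(j'+1)s$ is the next multiple of $s$. This adds no weight, because $X_{1,c}=0$ unless $s$ divides $c$. For $1\le l<i$, let $c_l$ be the column in which it moves from row $l+1$ to row $l$. With these choices,
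\[
a_i+(\omega-ja_i)+(j'a_i-\omega')\le V .
\]

We have $c_{l-1}-c_l\ge1$ for $l<i$ and $c_{l-1}-c_l\le0$ for $l>i$. Adding $s$ to $c_0,\dots,c_{l-1}$ raises the $l$-th difference by $s$, leaves the others unchanged, and changes $V$ by $t-a_l$. Use this operation and its inverse to bring every difference into $\{1,\dots,s\}$. For $l\le i$, this does not decrease $V$. For each $l>i$, it increases $V$ by at least $t-a_l$. The total increase is at least $\sum_{l>i}(t-a_l)=mt-Q_0(t)$. By (\ref{Vb}), the original $V$ is at most $Q_0(t)-Q_1(t)\le g$.
\end{proof}

Let $\overline E_s(a)$ be the least possible largest group sum when $a_1,\dots,a_m$ are partitioned into at most $s$ groups. With $a_i=0$ for $i>m$, let
\[
\underline E_s(a)\triangleq\max\Big\{\frac Ss,\ \max_{j\ge0}\sum_{i=j(s-1)+1}^{js+1}a_i\Big\}.
\]

\begin{proposition}\label{prop:closed}
We have $\underline E_s\le E_s\le\overline E_s$. Moreover, $E_s=\underline E_s$ if $s\le2$ or $s\ge m-1$. Explicitly,
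\begin{align*}
E_1&=S,\\
E_2&=\max\{S/2,\ a_1,\ a_2+a_3,\ a_3+a_4+a_5,\ \dots\},\\
E_{m-1}&=\max\{a_1,\ a_{m-1}+a_m\}\quad(m\ge2),
\end{align*}
and $E_s=a_1$ for $s\ge m$.
\end{proposition}
\begin{proof}
A one-period descending path from row $1$ can collect a whole column, so $a_1+\alpha_1\ge S/s$. Also $\alpha_i,\beta_i\ge0$, which gives the term $j=0$. For $j\ge1$, pad $a$ with zeros and put $i=j(s-1)+1$. Let an ascending path stay in row $i$ for $j$ columns and then move up $j(s-1)$ times. Let a descending path pass from row $i+r$ to row $i+r+1$ in column $j+r(s-1)$, for $0\le r<j$. Both have $j$ periods and collect the same entries of row $i$. The descending path also collects $s$ consecutive entries in each of the next $j$ rows. Hence $\val(X)\ge a_i+\dots+a_{i+j}$, which proves the lower bound.

For $s=1$, directly, $a_i+\alpha_i+\beta_i=\sum_l\min\{a_i,a_l\}$, so $E_1=S$. For $s\ge2$, take a partition into $s$ groups, some possibly empty. Let $Q_q(t)$ be the sum of the $s-q$ smallest of the numbers $Q_\nu(t)$, where $\nu$ runs over the groups. This is an $s$-configuration whose height is the largest group sum. Lemma~\ref{lem:kkr} gives $E_s\le\overline E_s$. The two bounds agree when $s\ge m-1$: use singletons, merging the last two if $s=m-1$.

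For $s=2$, put $g=\underline E_2$ and $S_j=\sum_{i>j}a_i$, so that $Q_0(t)=\min_{j\ge0}(jt+S_j)$. Define $Q_1(t)=\min_{j\ge0}\big(jt+(S_j-g)_+\big)$. Clearly $Q_0-Q_1\le g$. To obtain $2Q_1\le Q_0$, it suffices to check that
\[
(S_j-g)_++(S_{j'}-g)_+\le S_{j+j'},\qquad j'\in\{j,j+1\}.
\]
If both terms are positive, this follows from $S_j+S_{j'}-S_{j+j'}\le S\le2g$. If only one is positive, then $j'=j+1$, and it follows from $S_j-S_{2j+1}\le g$. Now apply Lemma~\ref{lem:kkr}.
\end{proof}

\section{Sparse PPC with Designed Waveforms}\label{sec:ach}
Fix an optimal allocation $X$, write $E=E_s(a)$, and fix an integer $K\ge2$. In this section, constants may depend on $K$. Put
\[
d\triangleq\lceil(N+n)/K\rceil,\qquad T\triangleq Kd,
\]
and take $N$ large enough that $n\le d\le N-n$. The controller will correct the state at times $0=t_0<t_1<\cdots$. The channel determines the gaps $h_j\triangleq t_{j+1}-t_j$, which lie in $\{d,2d,\dots,T\}$. We first construct coordinates, depending causally on the gaps, in which a correction with $s$ coefficients halves the state.

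For $j\ge0$ and $1\le c\le s$, let $J_{j,c}$ be a lower bidiagonal $m\times m$ matrix whose $l$-th diagonal entry is $\exp(-h_jX_{l,c})$. Its subdiagonal entries are $\pm3$, with signs to be chosen below. Put
\[
J_j\triangleq J_{j,1}\cdots J_{j,s},\quad P_0\triangleq I,\quad P_{j+1}\triangleq J_j^{-1}P_j\Lambda^{-h_j}.
\]

\begin{lemma}\label{lem:half}
For every $y\in\R^m$ there is a vector $\eta$, linear in $y$ and supported on the first $s$ coordinates, such that $\norm{J_j^{-1}(y+\eta)}_\infty\le\frac12\norm y_\infty$ and $\norm\eta_\infty\le C\norm y_\infty$.
\end{lemma}
\begin{proof}
Let $y^0=y$. For $c=1,\dots,s$, set the last coordinate of $y^c$ to zero, and solve rows $m,\dots,2$ of $J_{j,c}y^c=y^{c-1}$ for the other coordinates. The diagonal entries are at most one, so $3\norm{y^c}_\infty\le\norm{y^{c-1}}_\infty+\norm{y^c}_\infty$. Moreover, $J_{j,c}y^c-y^{c-1}$ is a multiple of $e_1$. Thus $\eta=J_jy^s-y$ is a combination of the vectors $J_{j,1}\cdots J_{j,c-1}e_1$ with $c\le s$, and it has the stated support. Finally, $\norm{J_j}_\infty\le4^s$.
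\end{proof}

For $l'\ge l$, the $(l',l)$ entry of $J_{j,c}^{-1}$ is $\pm3^{l'-l}\exp\big(h_j(X_{l,c}+\dots+X_{l',c})\big)$. Multiplying out, we obtain
\begin{align}
(P_j)_{li}&=\sum_{\text{descending}}\pm3^{l-i}\exp\sum_{p<j}h_p(\omega_p-a_i),\label{exp1}\\
(P_j^{-1})_{il}&=\sum_{\text{ascending}}\pm3^{i-l}\exp\sum_{p<j}h_p(a_i-\omega_p).\label{exp2}
\end{align}
The sums run over paths from row $i$ to row $l$ with $j$ periods, and $\omega_p$ is the weight collected in period $p$.

A \emph{block} is a maximal set of rows with equal $a_l$. Let $\delta$ be the least positive difference between two of the $a_l$, with $\delta=1$ if there is only one block. The next lemma shows that short gaps do no harm.

\begin{lemma}\label{lem:gaps}
Suppose that a path from row $i$ has $L$ periods each of which is spent in a single row outside the block of $i$. Then its exponent is at most $T\alpha_i-\delta dL$ in (\ref{exp1}), or at most $T\beta_i-\delta dL$ in (\ref{exp2}).
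\end{lemma}
\begin{proof}
Each of the $L$ periods contributes at most $-\delta d$. Let $I$ be the set of periods with a positive contribution. Since $h_p\le T$, it suffices to show that $\sum_{p\in I}(\omega_p-a_i)\le\alpha_i$ for a descending path, and that $\sum_{p\in I}(a_i-\omega_p)\le\beta_i$ for an ascending path.

We build a new path from row $i$ out of the periods in $I$. In the descending case, it crosses any skipped rows in the first column of the next retained period. This can only add weight. In the ascending case, it moves up whenever its row index exceeds that of the old path, and it follows the old path otherwise. Its row index is never smaller than the old one, and it collects a subset of the retained entries. The definitions of $\alpha_i$ and $\beta_i$ now give the claim.
\end{proof}

Paths that remain in one block are not damped, and their number grows with $j$. We choose the signs so that almost all of them cancel. Let $\Gamma_j$ be the block diagonal part of $P_j$. Then $\Gamma_j^{-1}$ is the block diagonal part of $P_j^{-1}$.

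\begin{lemma}\label{lem:signs}
The signs in $J_j$ can be chosen as functions of $h_0,\dots,h_j$ so that the following holds. Over all $j$ and all gap sequences, $\Gamma_j$ takes at most $C$ values. Each entry of $\Gamma_j$ or $\Gamma_j^{-1}$ is a signed sum, with repetitions allowed, of at most $C$ terms of its expansion (\ref{exp1}) or (\ref{exp2}).
\end{lemma}
\begin{proof}
Use the sign $+$ between different blocks, and restrict all matrices to one block. Number the pairs $(j,c)$ by $\tau=js+c$, and write $J^{(\tau)}=J_{j,c}$. Let $\Delta_\tau$ be the inverse of the diagonal part of $J^{(1)}\cdots J^{(\tau)}$, and put
\[
Y(\tau)=\Delta_\tau^{-1}\big(J^{(1)}\cdots J^{(\tau)}\big)^{-1}.
\]
This matrix is unit lower triangular, and $Y(js)=\Gamma_j$. Its first row is constant, and its other rows satisfy
\begin{equation}\label{rows}
Y_l(\tau)=Y_l(\tau-1)-3\sigma\rho\,Y_{l-1}(\tau).
\end{equation}
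Here $\sigma$ is the sign in row $l$ of $J^{(\tau)}$, and $\rho=(\Delta_\tau)_{l-1,l-1}/(\Delta_{\tau-1})_{ll}$. Since $a_{l-1}=a_l$, the number $\rho$ depends only on $(l,c,h_j/d)$. Regard these at most $msK$ quantities as indeterminates.

Suppose inductively that $Y_{l-1}(\tau)$ lies in a finite set of integer polynomial vectors that is independent of $N$. For each possible pair $(\rho,Y_{l-1}(\tau))$, use the signs $+,-,+,\dots$ at its successive occurrences. Then $Y_l(\tau)$ is $e_l^\top$ minus the sum of $3\rho Y_{l-1}$ over a subset of the finitely many pairs. So it also lies in such a finite set. The same then holds for $Y(\tau)$ and, by unit triangularity, for $Y(\tau)^{-1}$.

Expanding (\ref{rows}) shows that, within the block, (\ref{exp1}) and (\ref{exp2}) are polynomial identities. The exponential attached to a path is the product of the $\rho$'s at its row changes. Every monomial that survives in $\Gamma_j$ or $\Gamma_j^{-1}$ therefore comes from a path with the required endpoints. The number of monomials and their coefficients are bounded, which proves the claim.
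\end{proof}

Fix these signs, and define $R_j\triangleq P_j\diag(e^{-T\alpha_i})$.

\begin{lemma}\label{lem:R}
For all gap sequences, all $j$, and $0\le h\le T$,
\begin{equation}\label{Rb}
\norm{R_j}_\infty\le C,\qquad\norm{\Lambda^hR_j^{-1}}_\infty\le Ce^{TE}.
\end{equation}
Moreover, there is a set $\mathcal H$ of at most $C$ matrices that always contains a matrix $H_j$, determined by $h_0,\dots,h_j$, with
\begin{equation}\label{Hb}
\norm{H_j-\Lambda^{h_j}R_j^{-1}}_\infty\le Ce^{-\delta d}.
\end{equation}
\end{lemma}
\begin{proof}
In (\ref{exp2}), put the paths that stay in the block of $i$ into group $0$. For $L\ge1$, put those that leave it during period $j-L$ into group $L$. In group $L$, summation over the first $j-L$ periods gives entries of $\Gamma_{j-L}^{-1}$. Lemma~\ref{lem:signs} replaces each of these by at most $C$ path terms. There are at most $(sL+1)^m$ continuations. In each of them, at least $L-m$ periods are spent in a single row outside the block. By Lemma~\ref{lem:gaps}, the sum over group $L$ has modulus at most
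\[
C(sL+1)^m\exp\big(T\beta_i-\delta d(L-m)_+\big).
\]
Summing over $L$ gives $|(P_j^{-1})_{il}|\le Ce^{T\beta_i}$. The same argument applied to (\ref{exp1}) gives $|(P_j)_{li}|\le Ce^{T\alpha_i}$. Since $a_i+\alpha_i+\beta_i\le E$, the bounds (\ref{Rb}) follow.

Choose an integer $L_0\ge m+KE/\delta$. Obtain $H_j$ from $\Lambda^{h_j}R_j^{-1}$ by discarding the groups with $L>L_0$. As $TE=KdE$, the discarded part satisfies (\ref{Hb}). The matrix $H_j$ is determined by $h_j$, by the matrices $\Gamma_{j-L}$ with $L\le\min\{j,L_0\}$, and by the gaps and signs of the last $\min\{j,L_0\}$ periods. These data take at most $C$ values.
\end{proof}

\begin{theorem}\label{th:ach}
Under Assumptions~\ref{as1} and~\ref{as2}, for every $s\ge1$ and $\varepsilon>0$ there are $D$ and $N_0$ such that
\[
\Psi^*(N,s,D)\le e^{(E_s(a)+\varepsilon)N}\qquad\text{for all }N\ge N_0 .
\]
\end{theorem}
\begin{proof}
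By reachability, for each $t\ge n$ and $v\in\R^m$ there is an input sequence $\phi_t[v]$, supported on $[t-n,t)$, that adds $v$ to $z(t)$. We take it linear in $v$ and bounded by $C\norm v_\infty$.

We first define an informed controller. Given $t_j$, let $r_j$ be the first arrival time that is at least $t_j$. Let $t_{j+1}$ be the first multiple of $d$ that is at least $r_j+n$. Since $r_j<t_j+N$, we have $h_j\in\{d,\dots,T\}$. Also, $t_{j+1}-r_j<d+n\le N$. Put
\[
y_j\triangleq R_j\Lambda^{t_j-r_j}z(r_j),\qquad v_j\triangleq H_j\eta_j,
\]
where $\eta_j$ is obtained from $y_j$ by Lemma~\ref{lem:half}.

At each time $k\in[t_j,r_j]$, the controller computes these quantities as if $r_j=k$, and it sends $\phi_{t_{j+1}}[v_j]$. At times $k\in(r_j,t_{j+1})$, it sends the remaining part of the waveform that arrived at $r_j$. Consequently, the input on $[t_j,t_{j+1})$ is exactly $\phi_{t_{j+1}}[v_j]$, whichever of the later packets arrive.

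Let $\mathcal D(k)$ consist of the restrictions to $[k,k+N)$ of the waveforms $\phi_t[v]$, where $v$ is a column of a matrix in $\mathcal H$ and $t$ is a multiple of $d$ in $(k,k+d+n)$. There are at most two such $t$, so the dictionary size is bounded independently of $N$. The controller is $s$-sparse because $\norm{\eta_j}_0\le s$.

By (\ref{zdyn}),
\[
\Lambda^{t_{j+1}-r_{j+1}}z(r_{j+1})=\Lambda^{h_j}R_j^{-1}y_j+v_j+\bar w_j,
\]
where $\bar w_j=\sum_{k=r_j}^{r_{j+1}-1}\Lambda^{t_{j+1}-1-k}\Omega^{-k-1}\Pi w(k)$. This sum has at most $2N$ terms, and the powers of $\Lambda$ are less than $d+n$. Hence $\norm{\bar w_j}_\infty\le CNe^{a_1d}W$. Using $R_{j+1}\Lambda^{h_j}R_j^{-1}=J_j^{-1}$, we get
\begin{align*}
y_{j+1}={}&J_j^{-1}(y_j+\eta_j)\\
&+R_{j+1}\big[(H_j-\Lambda^{h_j}R_j^{-1})\eta_j+\bar w_j\big].
\end{align*}
For large $N$, Lemmas~\ref{lem:half} and~\ref{lem:R} imply
\[
\norm{y_{j+1}}_\infty\le\tfrac34\norm{y_j}_\infty+CNe^{a_1d}W .
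\]

Let $t_j\le k<t_{j+1}$. Running (\ref{zdyn}) forward or backward from $r_j$ shows that $z(k)$ differs from $\Lambda^{k-t_j}R_j^{-1}y_j$ by at most $C\norm{v_j}_\infty+CNe^{a_1d}W$. By (\ref{Rb}) and (\ref{Hb}), both $\norm{z(k)}_\infty$ and $|u(k)|$ are at most
\[
Ce^{TE}\big[(3/4)^j\norm{x(0)}_2+Ne^{a_1d}W\big],
\]
and here $j\ge k/T-1$. The remaining coordinates of $x$ form a fixed stable system driven by $u$ and $w$. Thus (\ref{iss}) holds, with $b$ and $\theta$ depending on $N$, and with $\Psi\le CNe^{(E+a_1/K)N}$. Choose $K>a_1/\varepsilon$ and apply Lemma~\ref{lem:ack}.
\end{proof}

\begin{remark}
With acknowledgments, the controller above is explicit and linear in the state. Its memoryless version is obtained from Lemma~\ref{lem:ack} and uses the value of $W$. We make no claim about the computational cost of that version. The constant $D$ may be very large when $\varepsilon$ is small.
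\end{remark}

\section{Limits of Every Sparse PPC}
The converse has three steps. A controller with small gain yields a lower bound on the Gramian of a lifted plant. That bound yields a configuration, and hence an allocation for the lifted plant. Finally, this allocation is averaged down to the original size. We begin with the last two steps.

\begin{lemma}\label{lem:gram}
Let $b$ be a nonincreasing list of positive numbers, let $s'\ge2$, and let $g\ge0$. Suppose that, along a sequence $N\to\infty$, there are real matrices $\mathbf Z$ and $\mathbf B$ with the following properties. The matrix $\mathbf Z$ is normal, with eigenvalue moduli $e^{-Nb_i}$. The matrix $\mathbf B$ has $s'$ columns and $\norm{\mathbf B}_2\le1$. Moreover,
\begin{equation}\label{gram}
\sum_{k\ge1}\mathbf Z^k\mathbf B\mathbf B^\top(\mathbf Z^\top)^k\ge e^{-2(g+o(1))N}I .
\end{equation}
Then $E_{s'}(b)\le g$.
\end{lemma}
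\begin{proof}
Let $Y$ be the sum in (\ref{gram}) with the term $k=0$ included, so that $Y=\mathbf ZY\mathbf Z^\top+\mathbf B\mathbf B^\top$. Put $\tilde A=Y^{-1/2}\mathbf ZY^{1/2}$ and $\tilde B=Y^{-1/2}\mathbf B$. The rows of $[\tilde A\ \ \tilde B]$ are orthonormal. Complete them to an orthogonal matrix $O$, and define
\[
O=\begin{bmatrix}\tilde A&\tilde B\\ \tilde C&\tilde D\end{bmatrix},\qquad
\Theta(\zeta)=\tilde D+\tilde C(\zeta I-\tilde A)^{-1}\tilde B .
\]
For $x=(\zeta I-\tilde A)^{-1}\tilde Bu$, the matrix $O$ maps $(x,u)$ to $(\zeta x,\Theta u)$. Hence $\Theta(\zeta)$ is unitary when $|\zeta|=1$.

Let $\chi(\zeta)=\det(\zeta I-\mathbf Z)$, and put $F_q=\chi\cdot\wedge^q\Theta$ for $0\le q\le s'$. By the Schur complement formula, each entry of $F_q$ is, up to sign, a minor of $O-\diag(\zeta I,0)$. It is therefore a polynomial of bounded degree. On the unit circle, $\norm{F_q}_2=|\chi|\to1$ uniformly. So the largest coefficient norm of $F_q$ is bounded above and below by positive constants.

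Write $F_{q,r}$ for the coefficient of $\zeta^r$. Pass to a subsequence on which every $-N^{-1}\ln\norm{F_{q,r}}_2$ has a limit $\gamma_{q,r}\in[0,\infty]$. By Cauchy's estimates, for $t\ge0$,
\[
Q_q(t)\triangleq-\lim\frac1N\ln\max_{|\zeta|=e^{-Nt}}\norm{F_q(\zeta)}_2=\min_r(\gamma_{q,r}+rt).
\]
Thus $Q_q$ is concave and piecewise linear, has nonnegative integer slopes, and vanishes at $0$. Since $F_0=\chi$, we have $Q_0(t)=\sum_i\min\{t,b_i\}$. Multiplying $O-\diag(\zeta I,0)$ by $O^\top$ shows that $F_{s'}=\pm\det(I-\zeta\tilde A^\top)$, so $Q_{s'}=0$.

The ordering of singular values gives $\norm{F_{q-1}}_2\norm{F_{q+1}}_2\le\norm{F_q}_2^2$ at every point. For scalar polynomials $f,\tilde f$ of bounded degree, scaling and compactness give $\max|f|\max|\tilde f|\le C\max|f\tilde f|$ on every circle centered at $0$. Applying this to entries of $F_{q-1}$ and $F_{q+1}$ proves (\ref{vac}). In particular, $Q_q\le Q_0$ is bounded, and we have an $s'$-configuration for $b$.

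Finally, write
\[
\Theta=\tilde D+\tilde C\,(Y^{-1/2}\mathbf Z^{-1})\,\mathbf Z(\zeta I-\mathbf Z)^{-1}\mathbf B .
\]
By (\ref{gram}), $\norm{Y^{-1/2}\mathbf Z^{-1}}_2\le e^{(g+o(1))N}$. If $t$ differs from every $b_i$, normality gives $\norm{\mathbf Z(\zeta I-\mathbf Z)^{-1}}_2\le2$ on $|\zeta|=e^{-Nt}$ for large $N$. Hence $Q_1(t)\ge Q_0(t)-g$ for these $t$, and by continuity for all $t$. Lemma~\ref{lem:kkr} completes the proof.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $a^{[M]}$ be the list $a$ with each entry repeated $M$ times. If $E_{sM+m}(a^{[M]})\le g$ for every $M\ge2$, then $E_s(a)\le g$.
\end{lemma}
\begin{proof}
Take an $mM\times(sM+m)$ allocation $X'$ with $\val(X')\le g$. Its entries sum to $MS$. Delete its $m$ lightest columns, whose entries sum to at most $mS$. Cut the rest into $M\times M$ tiles, and let $X^M_{l,c}$ be the sum over tile $(l,c)$ divided by $M$. Along a subsequence, $X^M$ converges to an allocation $X$ for $a$.

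In $X^M$, fix a descending and an ascending path from row $i$. Let them have $j$ and $j'$ periods and weights $\omega$ and $\omega'$. Replace each of them by $M$ parallel paths in the reduced array, the $r$-th starting in row $(i-1)M+r$, as follows.

When the descending path goes from row $l$ to row $l'\ge l$ in some column, the $r$-th path goes from row $(l-1)M+r$ to row $(l'-1)M+r$. It does so in the $(M+1-r)$-th of the $M$ corresponding columns. These paths collect every entry of the visited tiles exactly once, so their total weight is $M\omega$. When the ascending path stays, or moves up, each of its parallel paths does the same $M$ times. Their total weight is $M\omega'$.

Now reinsert the deleted columns, and let all paths stay in their rows there. The descending weights do not decrease. The ascending paths occupy distinct rows, so their total weight grows by at most $j'mS$. Applying $\val(X')\le g$ to the $M$ pairs of paths and averaging, we find
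\[
a_i+(\omega-ja_i)+(j'a_i-\omega')\le g+j'mS/M .
\]
Letting $M\to\infty$ with the two paths fixed gives $\val(X)\le g$.
\end{proof}

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as2} hold, fix $s\ge1$, and let $\ln D_N=o(N)$. For each $N$, take any dictionary of size $D_N$ and any informed $s$-sparse controller. Let $\Psi_N$ be its gain when packets arrive exactly at the multiples of $N$. Then
\[
\liminf_{N\to\infty}N^{-1}\ln\Psi_N\ge E_s(a).
\]
\end{theorem}
\begin{proof}
Discard the coordinates of $z$ with $a_i=0$, which does not change $E_s$, and let $m$ count the remaining ones. Suppose that $g>0$ and that $\Psi_N<e^{gN}$ along a sequence $N\to\infty$. We must show that $E_s(a)\le g$. Fix $M\ge2$; constants may now depend on $M$ and $W$.

There is a run up to some time $j_0N$ all of whose continuations satisfy
\begin{equation}\label{good}
\norm{x((j_0+p)N)}_2\le We^{gN},\qquad p=1,\dots,M .
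\end{equation}
Otherwise, a run could be extended again and again so as to exceed this level infinitely often. Starting from such a run, we apply disturbances only at the times $(j_0+p)N$ with $0\le p<M$. With $Z=\Lambda^{-N}$ and $z_p=z((j_0+p)N)$, equation (\ref{zdyn}) becomes
\[
Zz_{p+1}=z_p+v_p+w_p .
\]
Here $w_p$ can be any point of a cube $[0,\kappa]^m$, where $\kappa>0$ is independent of $N$. The vector $v_p$ is a fixed linear image of the packet, and it depends only on $w_0,\dots,w_{p-1}$. For each $p$, it lies in one of at most $D_N^s$ subspaces of dimension at most $s$. By (\ref{good}), $\norm{v_p}_2\le Ce^{gN}$ for $1\le p<M$.

Restrict each of the $mM$ disturbance coordinates to $L=D_N^{sM}+1$ equally spaced values in $[0,\kappa]$. Color each grid point by the subspaces used for $v_1,\dots,v_{M-1}$. Some color class has density greater than $1/L$. For every coordinate, this class contains two points that differ in that coordinate only. Let the $m\times s$ matrices $B_1,\dots,B_{M-1}$ contain orthonormal bases of the subspaces of this class, padded with zero columns. Put $B_M=I$.

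Take two points of the class that differ only in coordinate $i$ of $w_p$, by an amount $\vartheta\ge\kappa/L$. Writing $\Delta$ for differences between the two runs, we have
\[
\vartheta e_i=Z^{M-p}\Delta z_M-\sum_{q=p+1}^{M-1}Z^{q-p}\Delta v_q,
\]
and $\Delta v_q$ lies in the range of $B_q$. This holds for every $i$. Hence $[ZB_{p+1}\ \cdots\ Z^{M-p}B_M]$ has a right inverse of norm at most $CLe^{gN}=e^{(g+o(1))N}$. Therefore, for $0\le p<M$,
\begin{equation}\label{gp}
\sum_{k=1}^{M-p}Z^kB_{p+k}B_{p+k}^\top Z^k\ge e^{-2(g+o(1))N}I .
\end{equation}

Consider $M$ copies of $\R^m$, indexed modulo $M$. Let $\mathbf Z$ map copy $q$ to copy $q-1$ by $Z$. This matrix is normal, and its eigenvalue moduli are the numbers $e^{-Na_i}$, each repeated $M$ times. Let $\mathbf B$ be $\diag(B_1,\dots,B_M)$ with $s$ zero columns appended, so that it has $sM+m$ columns. The sum in (\ref{gram}) is block diagonal, and its $p$-th block dominates the left side of (\ref{gp}). Lemma~\ref{lem:gram} gives $E_{sM+m}(a^{[M]})\le g$. As $M$ was arbitrary, Lemma~\ref{lem:fold} gives $E_s(a)\le g$.
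\end{proof}

Theorems~\ref{th:ach} and~\ref{th:conv} together give our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and fix $s\ge1$. If $D_N\to\infty$ and $\ln D_N=o(N)$, then
\[
\lim_{N\to\infty}\frac1N\ln\Psi^*(N,s,D_N)=E_s(a).
\]
The limit is unchanged if informed controllers are allowed, or if packets are known to arrive exactly at the multiples of $N$.
\end{theorem}

Theorem~\ref{th:conv} applies in particular to the standard basis. For that dictionary there is a further obstruction.

\begin{proposition}\label{prop:time}
Suppose that $s<m$ and that $\lambda_1>\dots>\lambda_{s+1}>1$ are real. Every informed controller with $\norm{U(k)}_0\le s$ has gain at least $C^{-1}N^{-s}e^{(a_1+a_{s+1})N}$.
\end{proposition}
\begin{proof}
Let $\Psi$ exceed the gain. Proceed as in the proof of Theorem~\ref{th:conv}, with $M=2$ and with $\Psi$ in place of $e^{gN}$. Vary only the first coordinate of $w_0$, over $N^s+1$ equally spaced values. Two of them, at distance $\vartheta\ge\kappa N^{-s}$, make the next delivered packet have its support in the same set of $s$ positions $0\le\tau_1<\dots<\tau_s<N$. With $b=\Pi B$, for $i\le s+1$ we have
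\[
\lambda_i^{-2N}(\Delta z_2)_i=\vartheta\,(e_1)_i+b_i\lambda_i^{-N-1}\sum_{j=1}^s\lambda_i^{-\tau_j}\Delta u_j ,
\]
and $b_i\ne0$ by reachability.

Let $\mu_i$ be the minor of the $(s+1)\times s$ matrix $[\lambda_l^{-\tau_j}]$ without row $i$. It is a Vandermonde determinant times a Schur polynomial in the numbers $1/\lambda_l$ with $l\ne i$. Schur polynomials are symmetric and have nonnegative coefficients, and $1/\lambda_1\le1/\lambda_i$. Thus $\mu_1\neq0$ and $|\mu_i|\le C|\mu_1|$. Multiply the $i$-th equation by $(-1)^i\lambda_i^{N+1}\mu_i/b_i$ and sum over $i$. The inputs cancel, which leaves $\vartheta\lambda_1^N\le C\lambda_{s+1}^{-N}\Psi$.
\end{proof}

\begin{remark}\label{rem:time}
Unrestricted packets have exponent $a_1$. Indeed, $E_m=a_1$, and a disturbance at the start of a longest burst is amplified by a factor of order $e^{a_1N}$ before any packet can respond. Now suppose that $\lambda_1>\dots>\lambda_m>1$ are real and that $\lambda_1\ge\lambda_2\cdots\lambda_m$. Proposition~\ref{prop:closed} gives $E_2=a_1$, so two designed waveforms per packet suffice for this exponent. By Proposition~\ref{prop:time}, sparsity in time gives a strictly larger exponent for every $s<m$.
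\end{remark}

\section{Numerical Example}
Let $A=\diag(e^{0.08},e^{0.05},e^{0.04},e^{0.03})$ and $B=[1\ 1\ 1\ 1]^\top$. In units of $0.01$, we have $a=(8,5,4,3)$. For $s=2$, the allocation
\[
X^\top=\begin{bmatrix}0&5&2&3\\8&0&2&0\end{bmatrix}
\]
has $\alpha=(2,5,1,0)$ and $\beta=(0,0,4,4)$. Hence $\val(X)=10=S/2$, and $X$ is optimal. Table~\ref{tab} lists the exponents given by our results. They are computed from the formulas above, and no simulation is involved.

\begin{table}[h]
\centering
\caption{Exponents for the example}\label{tab}
\begin{tabular}{lccc}
\hline
 & $s=1$ & $s=2$ & $s=3$\\
\hline
Optimal exponent $E_s$ & $0.20$ & $0.10$ & $0.08$\\
Partition bound $\overline E_s$ & $0.20$ & $0.11$ & $0.08$\\
Sparsity in time & $\ge0.20$ & $\ge0.12$ & $\ge0.11$\\
\hline
\end{tabular}
\end{table}

For $s=2$, the optimum is smaller than the value of every partition of the modes between the two coefficients. It is also smaller than the exponent of every controller whose packets have two nonzero entries. For $s=3$, designed waveforms already reach the exponent $0.08$ of unrestricted packets.

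\section{Conclusion}
We have determined the exponential trade-off between packet sparsity and disturbance rejection in PPC with bounded dropouts. For reachable unstable single-input plants whose eigenvalues of modulus at least one are simple, the optimal exponent over time-varying dictionaries of subexponential size is the value of the linear program (\ref{LP}). Memory, acknowledgments and periodic arrivals do not lower it, while restricting the atoms to single input samples can raise it. The result does not determine the subexponential factor in the gain. It also leaves open the case of nontrivial Jordan blocks on or outside the unit circle, and whether the dictionary can always be taken time-invariant.

\end{document}
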